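\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lw}{\mbox{\rm loss-weight}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Pairwise tests are nearly universal\\ for density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum loss-weight estimate of Mahalanabis and \v{S}tefankovi\v{c} selects one
of $n$ distributions using $n-1$ pairwise tests, each a single inner product with
the empirical distribution. With Scheff\'e's tests its guarantee can require
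$\Omega(\log n)$ samples even for a family that is learnable from a constant number.
We ask whether the tests can be adapted to the family so that they need about as few
samples as the best estimator for that family.

We show that they almost can. If some estimator has a constant approximation factor
and additive error $\eps$ with $m$ samples then, for every $\gamma>0$, pairwise tests
achieve a constant factor and additive error $O(\eps)$ with
$\widetilde O(m(\log n)^{\gamma}/\eps^2)$ samples. Each test counts the samples at
which the ratio of two members of the family exceeds a threshold.

We also show that the overhead is necessary. For families learnable from a number of
samples independent of $n$, the sample size that pairwise tests need to certify
factor $K$ is $(\log n)^{\Theta(1/\log K)}$ in the worst case.
\end{abstract}

\section{Introduction}

We are given a family $\F$ of $n$ distributions and independent samples from an
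unknown distribution $g$. The task is to find a member of $\F$ whose $L_1$-distance
from $g$ is within a constant factor of the smallest possible, up to a small additive
error. The classical solutions \cite{Y85,DL01} look at the members of $\F$ in pairs.
To compare $f$ with $f'$ one counts the samples in the Scheff\'e set $\{f>f'\}$, which
amounts to one inner product of the empirical distribution with a test-function.
Mahalanabis and \v{S}tefankovi\v{c} \cite{MS08} showed that, once $\F$ is preprocessed,
$n-1$ such comparisons give factor $3$. They also noted that only the tests involving
the best member of $\F$ have to be accurate, and asked whether this helps for
particular families.

For the worst family the problem is well understood. At fixed accuracy it takes
$\Theta(\log n)$ samples. The best factor is $3$, or $2$ if the output may lie outside
$\F$ \cite{BKM19}, and both are now attained with the optimal worst-case sample size
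in nearly linear time \cite{AAC26,KST26}. For particular families, $\log n$ can be
replaced by the VC-dimension of the Scheff\'e sets \cite{DL01} or, with other pairwise
tests, by various notions of dimension in the Hellinger metric \cite{LC73,B06,BBS17}.
These are sufficient conditions. They do not say how pairwise tests compare with the
\emph{best} estimator for an \emph{arbitrary} family, and we have not found this
question in the literature. An arbitrary estimator can combine the sample points in
any way, whereas a test only averages a fixed function over them.

Our main result is that preprocessing can choose the test-functions so that the
$n-1$ comparisons of \cite{MS08} nearly match any estimator, on every finite family.
At fixed accuracy, $m$ samples become $\widetilde O(m(\log n)^{\gamma})$, for any
$\gamma>0$, and the approximation factor stays constant. Our second result is that
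the overhead cannot be removed. When $m$ does not grow with $n$ the two results match:
the right exponent for factor $K$ is $\gamma=\Theta(1/\log K)$. We count samples and
inner products only, and make no claim about the time spent on preprocessing.

The paper is organized as follows. Section~\ref{sec:def} defines tournaments with
general test-functions, and Section~\ref{sec:prev} recalls the estimate of \cite{MS08}
and shows where Scheff\'e's tests lose. In Section~\ref{sec:upper} we construct the
new tests. In Section~\ref{sec:lower} we give the examples that prove the lower bound.

\subsection{Definitions and Notations}\label{sec:def}

All distributions are on a finite or countable set $\Omega$, and $n=|\F|\geq 3$. We
write $d(f,g)=\frac12\|f-g\|_1$, $d(g,\F)=\min_{f\in\F}d(f,g)$, and
$B(f,\rho)=\{f'\in\F\,;\,d(f,f')\leq\rho\}$. The set of $x$ with $f(x)>tf'(x)$ is
written $\{f>tf'\}$. The empirical distribution of a sample $x_1,\dots,x_M$ is $h$, so
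that $h\cdot T=\frac1M\sum_i T(x_i)$.

Let $C\geq1$ and $0<\eps\leq 1$. A \emph{$(C,\eps)$-estimator with $m$ samples} for
$\F$ is any procedure, possibly randomized, which for every $g$ turns $m$ independent
samples from $g$ into a distribution $\hat g$ such that
$d(\hat g,g)\leq C\,d(g,\F)+\eps$ with probability at least $2/3$. We do not require
$\hat g\in\F$.

A \emph{tournament} assigns to every two distinct $f,f'\in\F$ a test-function
$T_{ff'}:\Omega\to\mathbb{R}$, with $T_{ff'}=-T_{f'f}$. The test-functions are fixed
before the sample is drawn. We say that $f$ \emph{wins} against $f'$ if
$h\cdot T_{ff'}>0$. As in \cite{MS08}, let
\[
\lw(f)=\max\{\,d(f,f')\,;\ f\mbox{ does not win against }f'\,\},
\]
where the maximum of the empty set is $0$.

\begin{dfn}
A tournament is \emph{$(K,\eps)$-sound for $M$ samples} if for every $f\in\F$ and
every distribution $g$, with probability at least $2/3$ over $M$ independent samples
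from $g$,
\[
\lw(f)\leq K\,d(f,g)+\eps .
\]
\end{dfn}

In words, a member that is close to the truth wins against all members far from it.

\subsection{Previous Estimates}\label{sec:prev}

The following algorithm of \cite{MS08} can be run with any tournament. The principle
of minimizing the loss-weight also underlies Birg\'e's T-estimators \cite{B06}.

\begin{center}
\fbox{\begin{minipage}{12cm}
{\bf Algorithm 1} - {\sc Efficient minimum loss-weight estimate}.\\
While more than one member of $\F$ survives, compare two survivors at maximum distance
and discard one that does not win. Output the last survivor.
\end{minipage}}
\end{center}

\begin{thm}[after \cite{MS08}]\label{t:ms}
Algorithm~1 uses $n-1$ inner products with $h$. If the tournament is $(K,\eps)$-sound
for $M$ samples then Algorithm~1 is a $(K+1,\eps)$-estimator with $M$ samples.
\end{thm}

Indeed, when $f$ is discarded it fails to win against a member whose distance from $f$
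is the diameter of the surviving set. Hence the output is within $\lw(f)$ of every
$f\in\F$, and we apply this to the member closest to $g$.

The \emph{Scheff\'e tournament} has $T_{ff'}=S-\frac12(f+f')\cdot S$, where
$S={\rm sgn}(f-f')$. If $f$ does not win against $f'$ then
$d(f,f')\leq(f-h)\cdot S\leq 2d(f,g)+(g-h)\cdot S$. By Hoeffding's inequality this
tournament is $(2,\eps)$-sound for $O(\eps^{-2}\ln n)$ samples, even with $0.9$ in
place of $2/3$. It can need $\Omega(\ln n)$ samples on a trivial family.

\begin{exm}\label{ex:flag}
Let $f_0$ be uniform on $[N]=\{1,\dots,N\}$, with $N$ even. For each $U\subseteq[N]$ of
size $N/2$ add a new point to the domain, the \emph{flag} of $U$. Let $f_U$ put mass
$2/3$ uniformly on $U$ and mass $1/3$ on the flag. (Flags are used in this way in
\cite{BBKL23}.) Output $f_U$ if its flag makes up a sixth of the sample, and $f_0$ if
no flag does. This is a $(12,\eps)$-estimator with $O(1)$ samples, for every $\eps$.
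However, a sample of size at most $N/2$ from $f_0$ lies inside some $U$. Then $f_0$
loses the Scheff\'e comparison with $f_U$, and $\lw(f_0)=1/2$.
\end{exm}

The defect disappears if $\{f_U>f_0\}$ is replaced by $\{f_U>2f_0\}$. We call
$\{u>tu'\}$, for $u,u'\in\F$ and $t\geq1$, a \emph{tilted Scheff\'e set}. It turns out
that such sets are enough for every family.

\section{Our estimator}\label{sec:upper}

\begin{thm}\label{t:upper}
There is an absolute constant $a$ with the following property. Suppose that $\F$ has a
$(C,\eps)$-estimator with $m$ samples. Let $k\geq1$ and $M\geq3$ be integers with
\[
\frac{M}{\ln M}\ \geq\ \frac{a\,k\,m\,(\ln n)^{1/k}}{\eps^2}.
\]
Then $\F$ has a tournament that is $(K,K\eps)$-sound for $M$ samples, where
$K=(2C)^{ak^2}$. If also $M/\ln M\geq am^2$ then one can take $K=(2C)^{ak}$. Up to sign
and an additive constant, every test-function is the indicator of a tilted Scheff\'e
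set.
\end{thm}

By Theorem~\ref{t:ms}, Algorithm~1 is then a $(K+1,K\eps)$-estimator that uses $M$
samples and $n-1$ inner products.

Here is the idea. A sample from $f'$ rarely visits $\{f>tf'\}$, and for large $t$ this
survives a union bound over very many rivals $f$. The set is a good test provided that
a sample from $f$ does visit it. If it does not, then the estimator recognizes $f$ from
points that $f'$ also produces with non-negligible probability, and for a given $f'$
only few $f$ can be like that. So each pair either gets a test or moves to a much
shorter list of rivals, for which a smaller $t$ will do. After $k$ steps the lists are
short enough for $t=1$. Since the estimator recognizes $f$ only approximately, each
step replaces $f$ and $f'$ by coarser proxies, and this is what makes $K$ grow.

In the rest of this section we put
\[
c=2C+4,\qquad \Lambda=\lceil(\ln n)^{1/k}\rceil\geq2,\qquad \ell=2km\Lambda,
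\]
and we assume
\begin{equation}\label{e:M}
\eps^2M\geq 32\,\ell\Lambda\ln M .
\end{equation}
In particular $M\geq256$. We have $\ell\Lambda\leq 8km(\ln n)^{2/k}$, so the hypothesis
of Theorem~\ref{t:upper} gives \eqref{e:M} with $2k$ in place of $k$. It is therefore
enough to prove the theorem under \eqref{e:M}.

\subsection{Covers and proxies}

The estimator enters the proof only through the next lemma.

\begin{lem}\label{l:det}
For every $\eta\geq\eps$ there is a map $A_\eta:\Omega^m\to\F$ such that, whenever
$f\in\F$ and $d(f,g)\leq\eta$,
\[
\Pr_{z\sim g^m}\big[A_\eta(z)\in B(f,c\eta)\big]\geq 1/3 .
\]
\end{lem}

\begin{proof}
Say that $z$ \emph{points to} $f\in\F$ if, on input $z$, the output of the estimator is
within $c\eta/2$ of $f$ with probability greater than $1/2$. Two members to which $z$
points are within $c\eta$ of each other. Let $A_\eta(z)$ be a member to which $z$
points, or an arbitrary member if there is none. If $d(f,g)\leq\eta$ and $z\sim g^m$,
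the output is within $C\eta+\eps+\eta\leq c\eta/2$ of $f$ with probability at least
$2/3$. So the probability $p$ that $z$ points to $f$ satisfies $p+(1-p)/2\geq2/3$,
that is, $p\geq1/3$.
\end{proof}

A change of measure shows that the members nearly dominated by a fixed distribution
have a small cover.

\begin{lem}\label{l:cover}
Let $\nu$ be a distribution, $t\geq1$, and $\eps\leq\eta\leq1/2$. There is a set
$\CC(\nu,t,\eta)\subseteq\F$ of size at most $3(2t)^m$ that meets $B(f,2c\eta)$ for
every $f\in\F$ with $f(\{f>t\nu\})\leq\eta$.
\end{lem}

\begin{proof}
For such an $f$, let $g$ be $f$ conditioned on $\{f\leq t\nu\}$. Then $d(f,g)\leq\eta$
and $g\leq2t\nu$. By Lemma~\ref{l:det},
$\Pr_{z\sim\nu^m}[A_\eta(z)\in B(f,c\eta)]\geq(2t)^{-m}/3$. Take a maximal set of such
$f$ with pairwise distances greater than $2c\eta$. The corresponding events are
disjoint, which bounds its size.
\end{proof}

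The two members of a pair will have to agree on the proxies that represent them. We
arrange this by correlated sampling \cite{KT02,H09}. Let
$J=\lceil2\cdot3^{m+1}\ln n\rceil$, and note that $J\leq3^{m+2}\Lambda^k\leq M^\ell$.

\begin{lem}\label{l:proxy}
Let $\eps\leq\rho\leq1/2$. There are sets $N(f)\subseteq B(f,(c+1)\rho)$, for $f\in\F$,
of size at most $J$, such that $N(f)\cap N(w)\neq\emptyset$ whenever $d(f,w)\leq\rho$.
In particular the sets are non-empty.
\end{lem}

\begin{proof}
Draw independent uniform points $(\xi_j,\theta_j)$, $j\geq1$, from the region
$\{(x,\theta)\,;\,0\leq\theta\leq\sum_{f\in\F}f(x)\}$. Let $X(f)=\xi_j$ for the first
$j$ with $\theta_j<f(\xi_j)$. Suppose that $\delta=d(f,w)\leq\rho$, and put
$g=\min(f,w)/(1-\delta)$, so that $d(f,g)\leq\rho$. Looking at the first point below
the graph of $\max(f,w)$ we get
\[
\Pr[X(f)=X(w)=x]\geq\frac{\min(f(x),w(x))}{1+\delta}\geq\frac{g(x)}3 .
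\]
Repeat the experiment $m$ times to obtain $z(f)\in\Omega^m$ for all $f$. By
Lemma~\ref{l:det}, with probability at least $3^{-m-1}$ we have $z(f)=z(w)$ and
$A_\rho(z(f))\in B(f,c\rho)\subseteq B(w,(c+1)\rho)$. Make $J$ independent trials, and
let $N(f)$ consist of the values $A_\rho(z(f))$ that lie in $B(f,(c+1)\rho)$. A given
pair $f,w$ fails with probability $\leq(1-3^{-m-1})^J<n^{-2}$, so some outcome works
for all pairs.
\end{proof}

\subsection{Decoding from a large part of the sample}

We need to recognize $f$ after an arbitrary small part of its sample has been deleted.
The following notion is a variant of the compression schemes of \cite{ABH20}.

\begin{dfn}
An \emph{$(\eta,\rho)$-decoder} is a map $\LL$ from $\Omega^\ell$ to subsets of $\F$ of
size at most $M^{2\ell}$ such that, for every $f\in\F$, the following holds with
probability at least $1-M^{-2}$ over a sample $x_1,\dots,x_M$ from $f$. Every
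$I\subseteq[M]$ with $|I|\geq(1-\eta)M$ contains distinct $i_1,\dots,i_\ell$ for which
$\LL(x_{i_1},\dots,x_{i_\ell})$ meets $B(f,\rho)$.
\end{dfn}

We give two decoders. Both use the standard argument of \cite{LW86}, in the following
form. A \emph{word} of length $Q$ is an element of $([M]\cup\{*\})^Q$, where $*$ is a
blank.

\begin{lem}\label{l:word}
Let $x_1,\dots,x_M$ be a sample from $f$, let $Q\geq1$, and let $\eta\leq1$ satisfy
$\eta M\geq16Q\ln M$. Suppose that each word of length $Q$ defines a set
$W\subseteq\Omega$ that depends on the sample only through the points whose indices
occur in the word. With probability at least $1-M^{-2}$, every such set with
$h(W)\leq\eta$ has $f(W)\leq3\eta$.
\end{lem}

\begin{proof}
Fix a word and the points that it names. At least $2M/3$ points remain. If
$f(W)>3\eta$, the expected number of them in $W$ is at least $2\eta M$. By the Chernoff
bound, $h(W)\leq\eta$ then has probability at most $e^{-\eta M/4}\leq M^{-4Q}$. There
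are at most $M^{2Q}$ words.
\end{proof}

The first decoder shrinks a list of candidates $k$ times. Each time it uses a Bayesian
mixture of the candidates, as in \cite{YB99}, but it chooses the points greedily.

\begin{lem}\label{l:dec1}
Let $\beta=(9c)^k$. For $\eps\leq\eta\leq1/\beta$ there is an
$(\eta,\beta\eta)$-decoder.
\end{lem}

\begin{proof}
Put $H_s=4m\Lambda^{k-s}$, $\tau_s=\exp(H_{s+1}/(2m))$, and $\delta_s=(9c)^s\eta$. A
\emph{script} consists of $k$ sequences $y_0,\dots,y_{k-1}$, each of at most
$2m\Lambda$ points. It defines lists $\CC_0=\F,\CC_1,\dots,\CC_k$ as follows. Let
$\nu_s$ be the mixture of the members $u\in\CC_s$ with weights proportional to
$\prod_{x\in y_s}u(x)$, and let
\[
\CC_{s+1}=\CC(\nu_s,\tau_s,4\delta_s).
\]
(If no weight is positive, the remaining lists are empty.) We have
$|\CC_s|\leq e^{H_s}$ for all $s$, because $\ln n\leq H_0$ and
$3(2\tau_s)^m\leq e^{2m}e^{H_{s+1}/2}\leq e^{H_{s+1}}$. Let $\LL(z)$ be the union of
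the lists $\CC_k$ over all scripts made of entries of $z$. Its size is at most
$(\ell+1)^\ell e^{4m}\leq M^{2\ell}$.

Fix $f$. Let $u_s$ be the member of $\CC_s$ closest to $f$, with ties broken in a fixed
way, and let $W_s=\{u_s>\tau_s\nu_s\}$. For a script made of sample points, $W_s$ is
defined by a word of length $\ell+1$, in which one letter records $s$. By \eqref{e:M},
Lemma~\ref{l:word} applies to these sets. Assume its conclusion.

Given $I$, we build a script from the points $x_i$, $i\in I$, such that
$d(u_s,f)\leq\delta_s$ for all $s$. This is true for $u_0=f$. At stage $s$ start with
$y_s$ empty. As long as some $i\in I$ has $x_i\in W_s$, append $x_i$ to $y_s$ and
recompute $\nu_s$ and $W_s$. The weight of $u_s$ in $\nu_s$ is initially at least
$e^{-H_s}$, and each step multiplies it by $u_s(x_i)/\nu_s(x_i)>\tau_s$. So there are
at most $H_s/\ln\tau_s=2m\Lambda$ steps. At the end $h(W_s)\leq\eta$. Hence
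$f(W_s)\leq3\eta$ and $u_s(W_s)\leq4\delta_s$. By Lemma~\ref{l:cover}, $\CC_{s+1}$ has
a member within $8c\delta_s$ of $u_s$, and thus within $\delta_{s+1}$ of $f$.

Finally, $\CC_k$ meets $B(f,\beta\eta)$. The script uses at most $\ell$ indices of
$I$, and we add further indices of $I$ to have exactly $\ell$.
\end{proof}

The second decoder is more accurate but needs about $m^2$ samples. Its proof is a
container argument in the style of \cite{KW82}. It is close in spirit to a theorem of
Blanc and Valiant \cite{BV25}, by which $O(m^4)$ samples make any algorithm that
tolerates oblivious deletions tolerate adaptive ones.

\begin{lem}\label{l:dec2}
Let $\beta=3c$ and suppose that $M\geq576m^2\ln M$. For $\eps\leq\eta\leq1/\beta$ there
is an $(\eta,\beta\eta)$-decoder.
\end{lem}

\begin{proof}
Let $\LL(z)$ consist of the values $A_{3\eta}(y)$ for all $m$-tuples $y$ of entries of
$z$, with repetitions allowed. Fix $f$, and call $y\in\Omega^m$ \emph{good} if
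$A_{3\eta}(y)\in B(f,3c\eta)$. Suppose that $|I|\geq(1-\eta)M$ and that no good tuple
can be made of the points $x_i$, $i\in I$. We grow a set $W$, initially empty, that
contains none of these points.

While $f(W)\leq3\eta$, perform the following round. Let $g$ be $f$ conditioned on
$\Omega\setminus W$. For a sequence $y$ of at most $m$ points, let $p(y)$ be the
probability that completing $y$ by independent draws from $g$ gives a good tuple. By
Lemma~\ref{l:det}, the empty sequence has $p\geq1/3$. For $y$ of length less than $m$,
let
\[
X_y=\{\,x\,;\ p(y,x)>p(y)-1/(3m)\,\}.
\]
Start with $y$ empty, and append points $x_i\in X_y$, $i\in I$, as long as possible.
If $y$ reached length $m$ we would have $p(y)>0$, and $y$ would be good. So we stop
earlier, with $p(y)\geq1/(3m)$ and with no $x_i$, $i\in I$, in $X_y$. Averaging over
the next draw gives $p(y)\leq g(X_y)+p(y)-1/(3m)$, so $g(X_y)\geq1/(3m)$. Add $X_y$ to
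$W$. This increases $f(W)$ by at least $(1-3\eta)/(3m)\geq1/(6m)$.

After at most $\lfloor18\eta m\rfloor+1$ rounds we have $f(W)>3\eta$, while
$h(W)\leq\eta$. The set $W$ is determined by $f$ and the sequences $y$, hence by a word
of length $Q=m(\lfloor18\eta m\rfloor+1)$. Our assumption and \eqref{e:M} give
$\eta M\geq16Q\ln M$. By Lemma~\ref{l:word}, such an $I$ exists with probability at
most $M^{-2}$. Otherwise every $I$ yields a good tuple, and we pad its indices as
before.
\end{proof}

\subsection{The tilted Scheff\'e tournament}

Let $\beta=3c$ if $M\geq576m^2\ln M$, and $\beta=(9c)^k$ otherwise. Put
\[
\lambda=24\beta(c+1),\qquad K=8\lambda^{k+1},\qquad
\rho_i=\lambda^i\eps,\qquad r_i=(c+1)\rho_i .
\]
Thus $K$ is $(2C)^{O(k)}$ or $(2C)^{O(k^2)}$, as required. Call $i\geq0$ a \emph{scale}
if $r_i\leq1/8$. There are at most $M$ scales. For each scale $i$, let
$N_i(f)\subseteq B(f,r_i)$ be the sets given by Lemma~\ref{l:proxy} for $\rho_i$. If
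$i+1$ is also a scale, let $\LL_i$ be a $(24r_i,\rho_{i+1})$-decoder, given by
Lemma~\ref{l:dec1} or~\ref{l:dec2}, and let
\[
p_i(u,f)=\Pr_{z\sim u^\ell}\big[\LL_i(z)\mbox{ meets }B(f,\rho_{i+1})\big].
\]
This is the probability that a sample from $u$ can be mistaken for one from $f$.
Finally, put
\[
R_s=32\Lambda^{k-s}\ell\ln M\quad(0\leq s\leq k),\qquad
t_s=\exp\Big(\frac{R_{s+1}}{8\ell}\Big)\quad(0\leq s<k).
\]
Note that $t_s\geq M^4$, so $2M\leq\sqrt{t_s}$.

We now define the lists of rivals of $f$. Let $V_{i,0}(f)=\F$ for every scale $i$. If
$i+1$ is a scale and $0\leq s<k$, let $V_{i+1,s+1}(f)$ be the set of all $v\in\F$ such
that, for some $u\in N_i(f)$,
\begin{equation}\label{e:V}
\Pr_{z\sim u^\ell}\Big[v\in\bigcup_{w\in\LL_i(z)}N_{i+1}(w)\Big]
\geq\frac{e^{-R_{s+1}/2}}{J}.
\end{equation}

\begin{lem}\label{l:rivals}
We have $|V_{i,s}(f)|\leq e^{R_s}$. If $u\in N_i(f)$ and
$p_i(u,f')\geq e^{-R_{s+1}/2}$, then $N_{i+1}(f')$ meets $V_{i+1,s+1}(f)$.
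\end{lem}

\begin{proof}
For $s=0$ the bound holds because $\ln n\leq\Lambda^k$. The union in \eqref{e:V} has at
most $JM^{2\ell}$ elements, so for each $u$ the probabilities sum, over $v$, to at most
$JM^{2\ell}$. Hence
\[
|V_{i+1,s+1}(f)|\leq J^3M^{2\ell}e^{R_{s+1}/2}\leq M^{5\ell}e^{R_{s+1}/2}
\leq e^{R_{s+1}}.
\]
If $\LL_i(z)$ meets $B(f',\rho_{i+1})$ then, by Lemma~\ref{l:proxy}, the union meets
$N_{i+1}(f')$. So one of the at most $J$ elements of $N_{i+1}(f')$ satisfies
\eqref{e:V}.
\end{proof}

The tests for pairs with $d(f,f')<8r_k$ play no role, and we use Scheff\'e sets for
them. Every other unordered pair $\{f,f'\}$ is processed once, as follows.

\begin{center}
\fbox{\begin{minipage}{12cm}
{\bf Algorithm 2} - {\sc Choosing the test for $\{f,f'\}$}.\\
Let $i_0\geq0$ be the largest integer with $8r_{i_0+k}\leq d(f,f')$.
For $s=0,1,\dots,k$, put $i=i_0+s$ and do the following.
\begin{enumerate}
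\item Pick $u\in N_i(f)\cap V_{i,s}(f')$ and $u'\in N_i(f')\cap V_{i,s}(f)$.
\item If $s=k$, let $E=\{u>u'\}$, set
$T_{ff'}=\one_E-\frac12(f(E)+f'(E))$, and stop.
\item If $p_i(u',f)<e^{-R_{s+1}/2}$, set $T_{ff'}=\one_{\{u>t_su'\}}-5r_i$ and stop.
\item If $p_i(u,f')<e^{-R_{s+1}/2}$, set $T_{f'f}=\one_{\{u'>t_su\}}-5r_i$ and stop.
\end{enumerate}
\end{minipage}}
\end{center}

All values of $i$ that occur are scales. The choice in line~1 is trivially possible for
$s=0$. For larger $s$ it is possible by Lemma~\ref{l:rivals}, since the conditions in
lines~3 and~4 both failed in the previous step.

\begin{lem}\label{l:typical}
Let $h$ come from $M$ independent samples from $f\in\F$. With probability at least
$1-2/M$, the following hold for all $i,s$ for which $V_{i,s}(f)$ is defined, all
$u\in N_i(f)$, and all $v\in V_{i,s}(f)$.
\begin{enumerate}
\item[(a)] If $s<k$ then $h(\{v>t_su\})\leq4r_i$.
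\item[(b)] If $s<k$, $i+1$ is a scale, and $p_i(v,f)<e^{-R_{s+1}/2}$, then
$h(\{u>t_sv\})\geq6r_i$.
\item[(c)] If $s=k$ then $|h(E)-f(E)|\leq r_i$ for $E=\{u>v\}$ and for $E=\{v>u\}$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $r_i\geq\eps$, and $\eps^2M\geq R_k$ by \eqref{e:M}. So, by Hoeffding's
inequality, the empirical measure of a fixed set deviates from its mean by more than
$r_i$ in a given direction with probability at most $e^{-2R_k}$.

Let $\mathcal{E}$ be the event that every decoder $\LL_i$ has its defining property for
$f$ on this sample, and that
\begin{equation}\label{e:own}
h(\{f>2u\})\leq3r_i\qquad\mbox{for all scales $i$ and all }u\in N_i(f).
\end{equation}
Since $f(\{f>2u\})\leq2d(f,u)\leq2r_i$, the event $\mathcal{E}$ fails with probability
at most $1/M+MJe^{-2R_k}$. Now fix $i,s,u,v$. We bound the probability that
$\mathcal{E}$ holds and one of the three claims fails.

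(a) We have $\{v>t_su\}\subseteq\{f>2u\}\cup\{v>t_sf/2\}$, and the last set has
$f$-measure at most $2/t_s$. By \eqref{e:own}, if (a) fails then this set contains at
least $\lceil\eps M\rceil$ sample points. The probability of that is at most
\[
(2M/t_s)^{\lceil\eps M\rceil}\leq t_s^{-\eps M/2}
=\exp\Big(-\frac{\eps M}{16\ell\Lambda}R_s\Big)\leq e^{-2R_s}.
\]

(b) Let $Z=\{f\leq2t_sv\}$. If (b) fails then $h(Z)\geq1-9r_i$, by \eqref{e:own}. Call
an $\ell$-tuple of distinct indices a \emph{witness} if the corresponding tuple $z$ of
sample points lies in $Z^\ell$ and $\LL_i(z)$ meets $B(f,\rho_{i+1})$. The decoder
tolerates the deletion of $24r_iM$ indices, and $8\Lambda\ell\leq15r_iM$. So we can
delete the indices of the points outside $Z$ and then extract, one after another,
$8\Lambda$ disjoint witnesses. On $Z^\ell$ we have $f^\ell\leq(2t_s)^\ell v^\ell$, so a
fixed tuple of indices is a witness with probability at most $(2t_s)^\ell p_i(v,f)$.
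For disjoint tuples these events are independent. Since
$(2Mt_s)^\ell\leq t_s^{2\ell}=e^{R_{s+1}/4}$, the probability that $8\Lambda$ disjoint
witnesses exist is at most
\[
\Big((2Mt_s)^\ell e^{-R_{s+1}/2}\Big)^{8\Lambda}\leq e^{-2\Lambda R_{s+1}}=e^{-2R_s}.
\]

(c) This fails with probability at most $4e^{-2R_k}$.

There are at most $M^2$ pairs $(i,s)$, and for each of them at most $Je^{R_s}$ pairs
$(u,v)$. The total failure probability is thus at most $1/M+5M^2Je^{-R_k}$. This is at
most $2/M$, because $J\leq M^\ell$ and $e^{-R_k}=M^{-32\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix $f\in\F$, and let $h_0$ be the empirical distribution of a sample from $f$ that
satisfies the conclusion of Lemma~\ref{l:typical}. We claim that
\begin{equation}\label{e:margin}
h_0\cdot T_{ff'}>d(f,f')/K\qquad\mbox{whenever }d(f,f')\geq8r_k .
\end{equation}
Consider the step at which Algorithm~2 stopped for this pair. Whichever order the pair
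was given in, write $u$ for the proxy of $f$ and $v$ for the proxy of $f'$, so that
$u\in N_i(f)$ and $v\in V_{i,s}(f)$. There are three cases.
\begin{itemize}
\item The test is $T_{ff'}=\one_{\{u>t_sv\}}-5r_i$. Then $p_i(v,f)<e^{-R_{s+1}/2}$, and
(b) gives $h_0\cdot T_{ff'}\geq r_i$.
\item The test is $T_{f'f}=\one_{\{v>t_su\}}-5r_i$. Then (a) gives
$h_0\cdot T_{ff'}\geq r_i$.
\item We have $s=k$. If $E=\{u>v\}$ then
\[
f(E)-f'(E)\geq d(u,v)-2r_i\geq d(f,f')-4r_i\geq4r_i ,
\]
and (c) gives $h_0\cdot T_{ff'}\geq2r_i-r_i=r_i$. The case $E=\{v>u\}$ is the same with
the signs reversed.
\end{itemize}
By the choice of $i_0$ we have $r_i\geq r_{i_0}>d(f,f')/(8\lambda^{k+1})$, and
\eqref{e:margin} follows.

Now let $g$ be arbitrary. Couple a sample from $g$ with a sample from $f$ so that, in
each position independently, they differ with probability $d(f,g)$. Except with
probability $e^{-2\eps^2M}\leq1/M$, they differ in at most $(d(f,g)+\eps)M$ positions.
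Every test-function takes values in an interval of length $1$, so in that case
$|(h-h_0)\cdot T_{ff'}|\leq d(f,g)+\eps$ for all $f'$. Since $8r_k\leq K\eps$, it
follows from \eqref{e:margin} that $f$ wins against every $f'$ with
$d(f,f')>K(d(f,g)+\eps)$. All of this happens with probability at least
$1-3/M\geq2/3$.
\end{proof}

\begin{rem}
If $\Omega$ is finite then the range of $A_\eps$ has at most $|\Omega|^m$ members and
comes within $c\eps$ of every member of $\F$. Running Algorithm~1 on this subfamily
replaces $\ln n$ by $m\ln|\Omega|$ in the sample size, and multiplies the additive
error by $O(C)$. This also applies when $\F$ is infinite.
\end{rem}

The next section shows that the dependence of $K$ on $k$ in the second bound of
Theorem~\ref{t:upper} is optimal. We do not know whether the remaining losses are
necessary.

\begin{que}
Does Theorem~\ref{t:upper} hold with $K=(2C)^{O(k)}$ without the condition
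$M/\ln M\geq am^2$? Can the factor $\eps^{-2}$ be removed?
\end{que}

\section{Lower bound examples}\label{sec:lower}

The following lower bound applies to all tournaments, with arbitrary real-valued
test-functions that may depend on the sample size.

\begin{thm}\label{t:lower}
There is an absolute constant $a'$ with the following property. For every $K\geq2$ and
every integer $M_0\geq K$ there is a family $\F$ on a finite domain, with
$\ln n\leq M_0^{\,a'\ln K}$, such that
\begin{enumerate}
\item[(i)] for every $\eps\in(0,1]$, $\F$ has a $(51,\eps)$-estimator with at most
$a'\eps^{-2}\ln(2/\eps)$ samples;
\item[(ii)] for every $M\leq M_0$, no tournament is $(K,(200K)^{-3})$-sound for $M$
samples.
\end{enumerate}
\end{thm}

We first state what Theorems~\ref{t:upper} and~\ref{t:lower} give together. Call a
family \emph{easy} if it satisfies (i). Let $M^*(n,K,\eps)$ be the least number such
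that every easy family with at most $n$ members has a $(K,\eps)$-sound tournament for
some sample size not exceeding it.

\begin{cor}
For every sufficiently large $K$, every $0<\eps\leq(200K)^{-3}$, and every
$n\geq n_0(K,\eps)$,
\[
M^*(n,K,\eps)=(\ln n)^{\Theta(1/\ln K)},
\]
where the implied constants are absolute.
\end{cor}

\begin{proof}
For the lower bound take $M_0=\lfloor(\ln n)^{1/(a'\ln K)}\rfloor$. For the upper bound
use the second bound of Theorem~\ref{t:upper} with $C=51$, accuracy $\eps/K$, and
$k=\lfloor\ln K/(a\ln102)\rfloor$. Here $m$ does not depend on $n$, so
$M=O_{K,\eps}((\ln n)^{1/k}\ln\ln n)$ samples suffice.
\end{proof}

The members of our family are mixtures of layers with geometrically decreasing weights.
Each layer on its own looks uniform. Two points from consecutive layers, however, hold
a key and a one-time-pad encryption of all heavier layers. An estimator can combine the
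two points, and an inner product cannot.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{The family.} Let
\[
L=\lfloor\log_2K\rfloor+5,\qquad \eta=2^{-L},\qquad q=109LM_0^2,\qquad
\eps_0=(200K)^{-3},
\]
so that $1/(32K)\leq\eta<1/(16K)$. Define groups $\Gamma_0=\mathbb{Z}_2$ and
$\Gamma_{j+1}=\Gamma_j\times\Gamma_j^{q\times q}$. For $\sigma\in\Gamma_{L+1}$ write
$\sigma_{L+1}=\sigma$ and $\sigma_{j+1}=(\sigma_j,\kappa_j)$ for $0\leq j\leq L$, where
$\kappa_j$ is a $q\times q$ matrix over $\Gamma_j$. For $1\leq j\leq L$ let
$X_j=\Gamma_j^q\times\Gamma_{j-1}^q$, and define $\varphi_{\sigma,j}:[q]\to X_j$ by
\[
\varphi_{\sigma,j}(b)=\Big(\big(\kappa_j(b,b')\big)_{b'\in[q]},\
\big(\kappa_{j-1}(b',b)+\sigma_{j-1}\big)_{b'\in[q]}\Big).
\]
These maps have three properties.
\begin{enumerate}
\item[(P1)] For uniformly random $\sigma$ and each fixed $j$, the values
$\varphi_{\sigma,j}(b)$, $b\in[q]$, are independent and uniform. Indeed,
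$\sigma_{j-1},\kappa_{j-1},\kappa_j$ are independent and uniform.
\item[(P2)] The maps $\varphi_{\sigma,1},\dots,\varphi_{\sigma,j-1}$ depend only on
$\sigma_j$.
\item[(P3)] For $1\leq j<L$ and any $b,b'$, the pairs $(b,\varphi_{\sigma,j}(b))$ and
$(b',\varphi_{\sigma,j+1}(b'))$ determine $\sigma_j$. Indeed, the first contains
$\kappa_j(b,b')$ and the second contains $\kappa_j(b,b')+\sigma_j$.
\end{enumerate}
Let $\Omega$ be the disjoint union of $\Omega_0=[q]\times X_1\times\dots\times X_L$ and
$\Gamma_{L+1}$, whose elements we call flags. Let $f_0$ be uniform on $\Omega_0$. Let
$f_{\sigma,j}$ be uniform on the layer
$U_{\sigma,j}=\{(b,y_1,\dots,y_L)\in\Omega_0\,;\,y_j=\varphi_{\sigma,j}(b)\}$. The
family $\F$ consists of $f_0$, the distribution
$f_0'=(1-2\eps_0)f_0+2\eps_0\one_{\{0\}}$, where $0$ is the zero flag, and the
distributions
\[
f_\sigma=\sum_{j=1}^L2^{-j}f_{\sigma,j}+\eta\,\one_{\{\sigma\}},\qquad
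\sigma\in\Gamma_{L+1}.
\]
We have $\log_2(n-2)=(1+q^2)^{L+1}$ and $q\leq M_0^{O(1)}$, which gives the bound on
$n$. Since $f_0(U_{\sigma,j})\leq2^{-q}$, we also have $d(f_0,f_\sigma)\geq1/2$.

\medskip
\emph{Proof of (i).} Draw $\lceil4/\eps\rceil$ samples and make a list of candidates.
It contains $f_0$, $f_0'$, and $f_\sigma$ for every flag $\sigma$ in the sample. In
addition, for every ordered pair of sample points in $\Omega_0$ and every
$1\leq j<L$ with $2^{-j}\geq\eps$, apply the subtraction of (P3) to the coordinates
$(b,y_j)$ of the first point and $(b',y'_{j+1})$ of the second. Add one $f_{\sigma'}$
for which $\sigma'_j$ is the result. The list has $O(\eps^{-2}\ln(2/\eps))$ members.

Let $\gamma=\max(d(g,\F),\eps)$. We claim that, with probability at least $1-2e^{-4}$,
some candidate is within $17\gamma$ of $g$. This is clear if $\gamma>1/8$, or if $f_0$
or $f_0'$ is closest to $g$. Otherwise let $f_\sigma$ be closest. If $\eta\geq2\gamma$
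then the flag $\sigma$ has $g$-measure at least $\gamma$, and it is missed with
probability at most $e^{-4}$. If $\eta<2\gamma$, let $j$ be the largest integer with
$2^{-j-1}\geq2\gamma$. Then $1\leq j<L$ and $2^{-j}\geq\eps$. Both $U_{\sigma,j}$ and
$U_{\sigma,j+1}$ have $g$-measure at least $\gamma$, so the sample meets both with
probability at least $1-2e^{-4}$. In that case, by (P3), the list contains some
$f_{\sigma'}$ with $\sigma'_j=\sigma_j$. By (P2),
$d(f_\sigma,f_{\sigma'})\leq2^{-j+1}<16\gamma$. This proves the claim.

Run Algorithm~1 on the list, with the Scheff\'e tournament and
$O(\eps^{-2}\ln(2/\eps))$ fresh samples. With probability at least
$0.9-2e^{-4}>2/3$, the output is within $51\gamma+\eps\leq51\,d(g,\F)+52\eps$ of $g$.
Replacing $\eps$ by $\eps/52$ gives (i).

\medskip
\emph{Proof of (ii).} Suppose that a tournament is $(K,\eps_0)$-sound for $M\leq M_0$
samples. Since $d(f_0,f_0')=2\eps_0$, the event that $f_0$ wins against $f_0'$ has
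probability at least $2/3$ under $f_0$ and at most $1/3$ under $f_0'$. Hence
$2\eps_0M\geq1/3$, which implies
\begin{equation}\label{e:big}
M\eta^3\geq40 .
\end{equation}

We first find a $\sigma$ all of whose layers pass for $f_0$. Let $G\subseteq\Omega^M$
be the set of samples on which $f_0$ wins against every $f_\sigma$. By soundness,
$P=f_0^M(G)\geq2/3$. Let $P_j=f_{\sigma,j}^M(G)$, with $\sigma$ uniformly random. By
(P1), draws from $f_{\sigma,j}$ whose first coordinates are distinct have the same
joint law as such draws from $f_0$. Applying this to $M$ draws and to $2M$ draws gives
\[
\mathrm{E}[P_j]\geq P-\frac{M^2}{2q},\qquad \mathrm{E}[P_j^2]\leq P^2+\frac{2M^2}{q}.
\]
Thus $\mathrm{E}[(P_j-P)^2]\leq3M^2/q$, and $\Pr[P_j<1/2]\leq108M^2/q<1/L$. Fix a
$\sigma$ with $P_j\geq1/2$ for all $j$.

Let $T=T_{f_0f_\sigma}$, and let $x^*\in\Omega$ maximize $T$. Since $G$ is non-empty,
$T(x^*)>0$. Put $Y=1-T/T(x^*)$. Then $Y\geq0$, $Y(x^*)=0$, and $f_0$ wins against
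$f_\sigma$ exactly when $h\cdot Y<1$. Let $Y'=\min(Y,2/\eta)$ and
$\mu_j=f_{\sigma,j}\cdot Y'$. If $\mu_j\geq1+\eta$, then Chebyshev's inequality for a
sample from $f_{\sigma,j}$, together with \eqref{e:big}, would give
\[
P_j\leq\Pr[h\cdot Y'<1]\leq\frac{(2/\eta)\mu_j}{M(\mu_j-1)^2}
\leq\frac{2(1+\eta)}{M\eta^3}<\frac12 .
\]
So $\mu_j<1+\eta$ for every $j$. By Markov's inequality,
$f_{\sigma,j}(\{Y>2/\eta\})\leq\eta$.

Define $g$ by drawing $x$ from $f_\sigma$ and modifying it as follows. If $x$ is the
flag or $Y(x)>2/\eta$, replace it by $x^*$. Otherwise replace it by $x^*$ with
probability $2\eta$. Then $d(f_\sigma,g)\leq4\eta$. On the support of $g$ we have
$0\leq Y\leq2/\eta$, and
\[
g\cdot Y\leq(1-2\eta)\sum_{j=1}^L2^{-j}\mu_j\leq(1-2\eta)(1+\eta)\leq1-\eta .
\]
By Chebyshev's inequality, a sample from $g$ has $h\cdot Y\geq1$ with probability at
most $2/(M\eta^3)\leq1/20$. So, with probability at least $19/20$, $f_0$ wins against
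$f_\sigma$, and
\[
\lw(f_\sigma)\geq\tfrac12>4K\eta+\tfrac14\geq K\,d(f_\sigma,g)+\eps_0 .
\]
This contradicts soundness.
\end{proof}

\begin{rem}
The small additive error was needed only to obtain \eqref{e:big}. For
$40(32K)^3\leq M\leq M_0$, the same proof shows that no tournament is even
$(K,1/4)$-sound.
\end{rem}

\begin{rem}
Theorem~\ref{t:lower} is a statement about soundness, the property on which the
guarantee of Algorithm~1 rests. It does not apply to algorithms that use inner products
in other ways. With enough inner products one can read off the whole sample and then
run the estimator of~(i).
\end{rem}

\begin{thebibliography}{BBKL23}

\bibitem[AAC+26]{AAC26}
A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens, and L.-Y. Zou.
A good way to find good hypotheses. arXiv:2612.03066, 2026.

\bibitem[ABH+20]{ABH20}
H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan.
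Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via
compression schemes. {\em J. ACM}, 67(6), 2020.

\bibitem[BBKL23]{BBKL23}
S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner.
Distribution learnability and robustness. In {\em NeurIPS}, 2023.

\bibitem[BBS17]{BBS17}
Y.~Baraud, L.~Birg\'e, and M.~Sart.
A new method for estimation and model selection: $\rho$-estimation.
{\em Invent. Math.}, 207, 2017.

\bibitem[Bir06]{B06}
L.~Birg\'e.
Model selection via testing: an alternative to (penalized) maximum likelihood
estimators. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.

\bibitem[BKM19]{BKM19}
O.~Bousquet, D.~Kane, and S.~Moran.
The optimal approximation factor in density estimation. In {\em COLT}, 2019.
arXiv:1902.05876.

\bibitem[BV24]{BV25}
G.~Blanc and G.~Valiant.
Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

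\bibitem[DL01]{DL01}
L.~Devroye and G.~Lugosi.
{\em Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Hol09]{H09}
T.~Holenstein.
Parallel repetition: simplification and the no-signaling case.
{\em Theory of Computing}, 5, 2009.

\bibitem[KST26]{KST26}
S.~Kale, A.~Shaeiri, and K.~Talwar.
Statistically optimal and near linear time hypothesis selection.
arXiv:2611.30003, 2026.

\bibitem[KT02]{KT02}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships:
metric labeling and Markov random fields. {\em J. ACM}, 49(5), 2002.

\bibitem[KW82]{KW82}
D.~Kleitman and K.~Winston.
On the number of graphs without 4-cycles. {\em Discrete Math.}, 41, 1982.

\bibitem[LeC73]{LC73}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
{\em Ann. Statist.}, 1, 1973.

\bibitem[LW86]{LW86}
N.~Littlestone and M.~Warmuth.
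Relating data compression and learnability. Manuscript, 1986.

\bibitem[M\v{S}08]{MS08}
S.~Mahalanabis and D.~\v{S}tefankovi\v{c}.
Density estimation in linear time. In {\em COLT}, 2008. arXiv:0712.2869.

\bibitem[Yat85]{Y85}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
{\em Ann. Statist.}, 13, 1985.

\bibitem[YB99]{YB99}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
{\em Ann. Statist.}, 27, 1999.

\end{thebibliography}

\end{document}
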